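# A Constant-or-Exponential Dichotomy for Generalized Minimum Disagreement Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Klasner generalized the Minimum Disagreement problem to the search for three good hypotheses with nearly disjoint errors. We determine how much an algorithm for ordinary Minimum Disagreement can contribute to problems of this kind. Suppose that a fixed number of hypotheses has to be selected, and that the cost is a Lipschitz function of the joint frequencies of the labels, the selected hypotheses, and a fixed number of unknown target hypotheses. In the worst case over hypothesis classes, every such problem has a threshold. Each expected cost above it is attained with a constant number of Minimum Disagreement calls. Each cost below it needs exponentially many calls and, unless NP = RP, is out of reach in polynomial time for some class whose Minimum Disagreement problem is easy.

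For the problem of finding $r$ independent hypotheses we compute the boundary between the easy and the hard parameters, provided the tolerated disagreement is below $1/(r+1)$. The dichotomy for the number of calls also holds for learners with arbitrary prediction rules. There it is optimal to post-process one multicalibrated partition. With a single target, this is worst-case optimal even among learners of unlimited power.

*Key words:* Minimum Disagreement, Oracle Complexity, Independent Hypotheses, Learning

## 1 Introduction

Many learning algorithms are built around a subroutine which returns a hypothesis with the fewest mistakes on a given list of examples. This is the Minimum Disagreement problem (MD), also known as empirical risk minimization. For noisy data its solution is not the best possible predictor. Cesa-Bianchi et al. [4] obtained better ones from up to three good hypotheses which rarely err on the same example. Fischer and Klasner [7] studied the search for such hypotheses, the *3-hypotheses-problem* (3-HP). They solved it for classes that can be enumerated in polynomial time, and more quickly for intervals. They also observed that MD reduces to the 3-HP, and raised the question whether exhaustive search can always be avoided.

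This leads to the converse question: if MD can be solved, what else can? Answers are known for individual problems. Blanc [3] attains the optimal error under malicious noise with few MD calls, without solving the 3-HP. Klivans et al. [12] do the same for nasty noise under a fixed distribution. Limitations of MD calls have been proved for on-line learning [1], for the sample size of multicalibration [13], and for exact optimization over pairs of hypotheses [14].

Here we answer the question for a whole family of problems. The solver selects a fixed number of hypotheses. Its cost may be any Lipschitz function of their joint behavior with the labels and with a fixed number of *targets*, which are members of the class unknown to the solver. Since the cost need not be linear or convex, several constraints can be imposed at once, as in the 3-HP. Since it may compare the output with the targets, guarantees for learning from corrupted data are included as well.

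We show that, in the worst case over classes and up to an arbitrarily small additive loss, whatever can be guaranteed with subexponentially many calls can be guaranteed with constantly many (Sections 3 and 4). We then locate the threshold for independent hypotheses (Section 5). For example, suppose that three hypotheses of disagreement at most $\varepsilon$ have disjoint errors. Constantly many calls find three of disagreement at most $2\varepsilon$ whose pairwise joint disagreement is below any fixed bound larger than $2\varepsilon/3$. Every positive bound smaller than $2\varepsilon/3$ is hard, for any tolerated disagreement between that bound and $1/4$. Section 6 treats learners which may output any prediction rule.

Several ideas come from elsewhere. Matching a generic algorithm with a lower bound built from its own bad instances is the scheme of Raghavendra [15] and Yoshida [18] for constraint satisfaction. Hiding a solution from an oracle follows Vondrák [17]; see [13] for MD oracles. The passage to NP-hardness by list decoding is due to Dobzinski and Vondrák [5]. No-regret learning is combined with MD calls in [12], for rewards which are linear in the target. To dispense with linearity we use experts in the manner of Ben-David et al. [2]. Multicalibration was introduced in [11]. That it suffices for many tasks is known from [9] and [3]. Theorem 4 adds the converse: for the tasks considered here, no other use of subexponentially many calls does better.

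## 2 Definitions and Statement of the Problems

Let $\mathcal H$ be a non-empty class of functions $X\to\{0,1\}$, and let $S=(\langle x_i,y_i\rangle)_{i=1,\dots,m}$ be a sample with labels in a finite set $Y$. We identify a hypothesis with its vector of values on $S$. For $Y=\{0,1\}$, let $\mathrm{dis}(h)$ be the fraction of examples on which $h$ errs, and $\mathrm{dis}(h,g)$ the fraction on which both $h$ and $g$ err.

An *MD call* submits any list of examples with labels 0 and 1 and returns a member of $\mathcal H$ with the fewest mistakes on it. Ties are broken arbitrarily. Equivalently, a call maximizes $\sum_x w(x)h(x)$ for integer weights $w$. Our lower bounds allow real weights.

For $c\in\mathcal H^k$ and $h\in\mathcal H^l$, the *pattern* $\pi(c,h)$ is the distribution of $(y_i,c(x_i),h(x_i))$ on
$$Z:=Y\times\{0,1\}^k\times\{0,1\}^l$$
for uniformly random $i$. A *selection problem* is given by $Y,k,l$ and a function $\Phi$ from distributions on $Z$ to $[0,1]$, which is Lipschitz for the norm $\|\cdot\|_1$ with a constant $\Lambda\ge1$. An algorithm receives $S$ and returns a possibly random $h\in\mathcal H^l$. It has *cost at most $v$* for $\mathcal H$ if
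$$\mathbb E\,\Phi(\pi(c,h))\le v\qquad\text{for all }S\text{ and all }c\in\mathcal H^k .$$
The algorithm does not see $c$. For the 3-HP, $\Phi$ will be large when $c$ is a solution and $h$ is not.

A *pool* is a finite non-empty set $\mathcal L\subseteq\{0,1\}^m$. Let $\theta=(\theta_1,\dots,\theta_m)$ consist of distributions on $\{0,1\}^k$, and let $\bar\theta_{ij}$ be the probability under $\theta_i$ that bit $j$ is 1. We call $\theta$ a *fractional target* over $\mathcal L$ if each of the $k$ marginal vectors $(\bar\theta_{ij})_i$ lies in $\mathrm{conv}\,\mathcal L$. The pattern $\pi(\theta,h)$ is defined as before, with $c(x_i)$ replaced by a draw from $\theta_i$. The *threshold* of the problem is
$$v(\Phi):=\sup\ \min_{h\in\mathcal L^l}\ \mathbb E_{\theta}\,\Phi(\pi(\theta,h)). \tag{1}$$
The supremum is over all samples, all pools $\mathcal L$, and all finitely supported distributions (*priors*) of fractional targets over $\mathcal L$.

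We shall need to *repair* marginals. A random bit with mean $p$ can be turned into one with mean $p'$ by changing it with probability $|p-p'|$. Hence the marginals $p_j$ of a distribution on $\{0,1\}^k$ can be changed to any $p'_j$ while the distribution moves by at most $2\sum_j|p_j-p'_j|$ in $\|\cdot\|_1$.

Throughout, $0<\delta\le1/2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the problem and, unless it is displayed, on $\delta$. They never depend on $S$ or $\mathcal H$.

## 3 A General Solution with Constantly Many Calls

**Theorem 1** *For every selection problem and every $\delta$ there is an algorithm of cost at most $v(\Phi)+\delta$ for all classes. It makes $2^{O(\delta^{-2}\log(1/\delta))}$ MD calls on lists of length $O(m)$, and $O(m)$ further arithmetic operations. It deterministically computes a constant number of tuples and returns one of them at random.*

**Proof.** We maintain many guesses at the target and answer their weighted mixture with a best tuple from the hypotheses seen so far. Some sequence of guesses will imitate the true target in almost all rounds. Fix a small rational $\gamma>0$.

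*States.* A *state* is a pair $z=(\theta,p)$. Here $\theta$ consists of arbitrary distributions $\theta_i$ on $\{0,1\}^k$, and $p=(p_{ij})$ consists of $k$ vectors from $\mathrm{conv}\,\mathcal H$. We use the standard inner product divided by $m$, with norm $\|\cdot\|$. The states form a convex set of squared diameter at most $D:=k+2$. A target $c$ defines a state $z^c$, in which $p=c$ and $\theta_i$ is the point mass at $c(x_i)$. Put
$$\mathrm{mis}(z):=\frac1m\sum_{i,j}|\bar\theta_{ij}-p_{ij}|,$$
and let $\tilde\theta$ be $\theta$ repaired to have marginals $p$.

Given a state $z$, a tuple $h$ and $\sigma\in\{\pm1\}^Z$, define a vector $g=g(z,h,\sigma)$ by
$$\langle g,(\theta',p')\rangle=\sum_{\zeta\in Z}\sigma(\zeta)\,\pi(\theta',h)(\zeta)-\frac2m\sum_{i,j}\mathrm{sign}(\bar\theta_{ij}-p_{ij})\,(\bar\theta'_{ij}-p'_{ij}).$$
Then $\|g\|^2\le G:=2^k(2k+1)^2+4k$. If $\sigma$ is a sign vector of $\pi(c,h)-\pi(\theta,h)$, we have
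$$\langle g,z^c-z\rangle=\|\pi(c,h)-\pi(\theta,h)\|_1+2\,\mathrm{mis}(z)\ \ge\ \|\pi(c,h)-\pi(\tilde\theta,h)\|_1. \tag{2}$$

*Corrections.* From $z$ and $g$ we compute, with $O(\gamma^{-2})$ calls, a state $z'$ such that for all states $z^*$
$$\langle g,z^*-z\rangle>\gamma\quad\Longrightarrow\quad\|z'-z^*\|^2\le\|z-z^*\|^2-\frac{\gamma^2}{2G}. \tag{3}$$
Let $u:=z+(\gamma/G)g$ and $\xi:=\gamma^2/(8G)$. The premise of (3) gives $\|u-z^*\|^2\le\|z-z^*\|^2-8\xi$.

We project $u$ approximately by the method of [8]. Start with $z':=z$. Find a state $f$ which maximizes $\langle u-z',f\rangle$ up to $\xi$. If $\langle u-z',f-z'\rangle\le\xi$, stop. Otherwise replace $z'$ by $z'+(\xi/D)(f-z')$ and repeat. The $\theta$-part of $f$ is found point by point. The $p$-part takes $k$ calls, whose weights have absolute value at most 3 and may be rounded to multiples of $\xi/k$.

Initially $\|u-z'\|^2\le8\xi$, and each move lowers this quantity by at least $\xi^2/D$. So there are at most $8D/\xi$ moves. At the end $\langle u-z',z^*-z'\rangle\le2\xi$. Hence $\|z'-z^*\|^2\le\|u-z^*\|^2+4\xi$, which proves (3).

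*The algorithm.* Let $R:=\lceil2GD/\gamma^2\rceil$. An *expert* is a sequence $e=(e_1,\dots,e_T)$ in which at most $R$ entries are vectors from $\{\pm1\}^Z$ and the others are blank. There are $E\le(1+T2^{|Z|})^R$ experts. Choose $T$, polynomial in $1/\gamma$, with $\ln E\le\gamma^2T$ and $R\le\gamma T$. All experts start with weight 1 in one common state, obtained from one call.

In round $t$, let $z_t^e$ be the state of $e$, and let $\mathcal L_t$ be the pool of all hypotheses returned so far. The repaired $\tilde\theta_t^e$ are fractional targets over $\mathcal L_t$. The round has three steps.

1. Find by exhaustive search the tuple $h_t\in\mathcal L_t^l$ which minimizes the weighted average of $\Phi_t^e:=\Phi(\pi(\tilde\theta^e_t,h_t))$.
2. Multiply the weight of each $e$ by $1+\gamma\Phi_t^e$.
3. For each $e$ with $e_t$ not blank, correct its state using $g(z_t^e,h_t,e_t)$.

Finally return $h_t$ for a uniformly random $t$.

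*The cost.* By (1), the minimum in step 1 is at most $v:=v(\Phi)$. The final total weight is therefore at most $E\exp(\gamma vT)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge0$, every expert satisfies
$$\frac1T\sum_t\Phi_t^e\le v+\gamma+\frac{\ln E}{\gamma T}\le v+2\gamma .$$

Now fix $c\in\mathcal H^k$. The tuples $h_t$ do not depend on $c$, and $z_t^e$ depends on $e$ only through $e_1,\dots,e_{t-1}$. So we can define a sequence $e$ inductively. Let $e_t$ be blank if $\|\pi(c,h_t)-\pi(\tilde\theta_t^e,h_t)\|_1\le\gamma$, and let it be the sign vector of (2) otherwise. By (2) and (3), each non-blank entry lowers the squared distance to $z^c$ by at least $\gamma^2/(2G)$. There are thus at most $R$ such entries, and $e$ is an expert. It follows that
$$\frac1T\sum_t\Phi(\pi(c,h_t))\le v+2\gamma+\Lambda\gamma+\frac RT\le v+(\Lambda+3)\gamma .$$
At the price of another $O(\gamma)$, the algorithm can read $\Phi$ from a finite table of accuracy $\gamma$. Choose $\gamma$ proportional to $\delta$. The number of calls is $O(ER\gamma^{-2})$. *Q.E.D.*

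## 4 Optimality of the General Solution

**Theorem 2** *For every selection problem and every $\delta$ the following hold.*

*(a) An algorithm which accesses the class only by MD calls and has cost at most $v(\Phi)-\delta$ for all classes makes $2^{\Omega(m)}$ calls in the worst case, for all large multiples $m$ of some constant.*

*(b) There is a class whose MD problem is solvable in polynomial time, but for which no randomized polynomial-time algorithm has cost at most $v(\Phi)-\delta$, unless NP = RP.*

**Proof.** We may assume $v:=v(\Phi)\ge\delta$. Fix a sample of size $n$, a pool $\mathcal L$ and a prior with support $\mathcal T$ for which the minimum in (1) is at least $v-\delta/4$. We turn the fractional targets into real ones and hide them behind small neighborhoods of the pool.

*The construction.* Let $\gamma>0$ be rational with $\Lambda(4l+2)\gamma\le\delta/4$. For $N\ge1/\gamma$ take the universe $X:=[n]\times[N]$. The sample contains each point $(i,t)$ once, with label $y_i$. Vectors indexed by $[n]$ are extended to $X$ by ignoring $t$. Let $s:=\lceil\gamma N\rceil$, and let $\mathcal D$ be the set of all $0/1$ vectors within Hamming distance $s$ of a member of $\mathcal L$.

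Choose a rational $\kappa\in(0,1/2]$ such that every marginal $\bar\theta_{ij}$ with $\theta\in\mathcal T$ lies in $\{0,1\}\cup[\kappa,1-\kappa]$. Put $\beta:=\kappa\gamma/(2n)$. For a sufficiently large power of two $q$, there are maps $G_i^\theta:[q]\to\{0,1\}^k$ with the following properties. The range of $G_i^\theta$ is the support of $\theta_i$, and the image of the uniform distribution is within $\beta$ of $\theta_i$ in $\|\cdot\|_1$.

A word $u\in[q]^N$ defines the *planted* tuples
$$c^{\theta,u}(i,t):=G_i^\theta(u_t),\qquad\theta\in\mathcal T.$$
Call $u$ *balanced* if every letter occurs and the letter frequencies are within $\gamma$ of uniform in $\|\cdot\|_1$.

*Claim 1. Let $u$ be balanced, and let the class contain all components of the tuples $c^{\theta,u}$. Then an algorithm of cost at most $v-\delta$ returns a tuple outside $\mathcal D^l$ with probability at least $\delta/2$.*

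Each $h'\in\mathcal D^l$ differs from some $h\in\mathcal L^l$ on at most a fraction $2l\gamma$ of $X$. Hence $\|\pi(c^{\theta,u},h')-\pi(\theta,h)\|_1\le(4l+2)\gamma$ for all $\theta\in\mathcal T$. The cost of $h'$, averaged over the prior, is therefore at least $v-\delta/2$. The probability $\rho$ in question satisfies $(1-\rho)(v-\delta/2)\le v-\delta$, and the claim follows.

*Claim 2. Given $w\in\mathbb R^X$, $\theta\in\mathcal T$ and $j\in[k]$, one can compute functions $W_t:[q]\to[-1,1]$ of mean zero such that, for all $u$,*
$$w\cdot c_j^{\theta,u}>\max_{f\in\mathcal D}w\cdot f\quad\Longrightarrow\quad\sum_{t=1}^NW_t(u_t)>\beta N. \tag{4}$$

Let $p$ be the $j$-th marginal vector of $\theta$, let $c:=c_j^{\theta,u}$, and let $F\subseteq X$ be the set where $0<p<1$. Outside $F$ we have $c=p$. If $F$ is empty, the premise of (4) fails and we take $W_t=0$.

Otherwise $|F|\ge N\ge s$. Let $B$ consist of $s$ points of $F$ with the largest $|w|$, and let $\omega$ be the least value of $|w|$ on $B$. Obtain $p^+$ from $p$ by setting the entries in $B$ to 1 where $w>0$ and to 0 elsewhere. The same overwriting maps $\mathcal L$ into $\mathcal D$, so $p^+\in\mathrm{conv}\,\mathcal D$. The premise thus gives $w\cdot(c-p^+)>0$.

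Let $w'$ be $w$ clipped to $[-\omega,\omega]$ on $F$, and 0 outside $F$. The product $(w-w')(c-p^+)$ is non-positive on $B$ and zero elsewhere. So the premise also gives $w'\cdot(c-p^+)>0$. If $\omega=0$ this is impossible, and again we take $W_t=0$. If $\omega>0$, we add $w'\cdot(p^+-p)\ge\omega\kappa s$ and get
$$(w'/\omega)\cdot(c-p)>\kappa s\ge2\beta nN .$$
Let $p'_i$ be the mean of $G_i^\theta(a)_j$ over $a\in[q]$, so that $|p_i'-p_i|\le\beta$. Then
$$W_t(a):=\frac1{n\omega}\sum_iw'(i,t)\,\bigl(G_i^\theta(a)_j-p'_i\bigr)$$
satisfies (4).

*Part (a).* Let $u$ be uniformly random, and let $\mathcal H_u$ consist of $\mathcal D$ and the components of the planted tuples. Its MD solver gives the answer of a fixed solver for $\mathcal D$ whenever that answer is optimal.

Suppose the algorithm makes at most $Q$ calls. Fix its coins and run it on $\mathcal D$. This run does not depend on $u$. By Claim 2 and Hoeffding's inequality, the run on $\mathcal H_u$ differs from it with probability at most $Qk|\mathcal T|e^{-\beta^2N/2}$. If the runs agree, the output lies in $\mathcal D^l$. For large $N$ the word $u$ is balanced with probability at least $1/2$. Claim 1 now yields
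$$Q\ge\frac{\delta}{4k|\mathcal T|}\,e^{\beta^2N/2},\qquad N=m/n .$$

*Part (b).* Let $\varphi$ be a Boolean formula with $\nu\ge1$ variables. Take the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|>16\nu q/\beta^4$, and a map $\chi:\mathbb F\to[q]$ with fibers of equal size. Regard an assignment as the coefficient vector of a polynomial $A$ of degree less than $\nu$. Encode it by the balanced word $u(A)$ of length $N=|\mathbb F|^3$ with letters
$$u(A)_{(\alpha,\mu,\zeta)}:=\chi(\mu A(\alpha)+\zeta).$$
Let $\mathcal H_\varphi$ consist of $\mathcal D$ and the components of all $c^{\theta,u(A)}$ for which $A$ satisfies $\varphi$.

We solve MD for $\mathcal H_\varphi$ in polynomial time. The optimum over $\mathcal D$ is found by flipping, in each member of $\mathcal L$, up to $s$ most profitable entries. By Claim 2 it remains to list, for each $\theta$ and $j$, all $A$ with $\sum_tW_t(u(A)_t)>\beta N$. These can then be tested against $\varphi$ and compared.

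For $\alpha,z\in\mathbb F$, let $\mathrm{sc}(\alpha,z)$ be the average of $W_{(\alpha,\mu,\zeta)}(\chi(\mu z+\zeta))$ over $\mu,\zeta$. Consider the functions
$$E_z(\mu,\zeta,a):=\mathbf 1[\chi(\mu z+\zeta)=a]-1/q,$$
with the inner product which averages over $\mu,\zeta$ and sums over $a$. They have norm at most 1. They are orthogonal, because $\mu z+\zeta$ and $\mu z'+\zeta$ are independent for $z\ne z'$. The number $\mathrm{sc}(\alpha,z)$ is the inner product of $E_z$ with $W_{(\alpha,\mu,\zeta)}(a)$, which has squared norm at most $q$. Bessel's inequality gives $\sum_z\mathrm{sc}(\alpha,z)^2\le q$.

So the number $M$ of pairs $(\alpha,z)$ with $\mathrm{sc}(\alpha,z)>\beta/2$ is at most $4q|\mathbb F|/\beta^2$. Each polynomial to be listed passes through at least $\beta|\mathbb F|/2>\sqrt{\nu M}$ of these pairs. By Guruswami and Sudan [10], all polynomials of degree at most $\nu$ through more than $\sqrt{\nu M}$ of $M$ given pairs can be listed in time polynomial in $M$ and $|\mathbb F|$. This completes the MD algorithm.

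To obtain a single class, take the disjoint union of the universes for all $\varphi$, each point carrying its formula. A hypothesis is a member of $\mathcal H_\varphi$ on each block, and equals a fixed member of $\mathcal L$ on all but finitely many blocks. MD is solved block by block.

Run an algorithm of cost at most $v-\delta$ on the block of $\varphi$, and accept if its output on that block is outside $\mathcal D^l$. For unsatisfiable $\varphi$ this never happens. For satisfiable $\varphi$ it happens with probability at least $\delta/2$, by Claim 1. A polynomial running time would thus put SAT in RP. *Q.E.D.*

**Remark.** The proof uses the cost bound only for tuples planted with balanced words. These take exactly those values which have positive probability under $\theta$. Note also that $2^m$ calls, one for each labeling, reveal the whole class on the sample. So no more than $2^m$ calls are ever useful.

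## 5 The Exact Threshold for Independent Hypotheses

Let $Y=\{0,1\}$ and $r\ge2$. An *$(\varepsilon,\lambda)$-solution* is an $r$-tuple of hypotheses with all disagreements at most $\varepsilon$ and all pairwise joint disagreements at most $\lambda$. Unlike [7] we permit repetitions; a repeated hypothesis must then have disagreement at most $\lambda$.

In the *relaxed $r$-HP* an $(\varepsilon,\lambda)$-solution is promised to exist, and an $(\varepsilon',\lambda')$-solution has to be found. Define
$$\varepsilon^*(\lambda,\varepsilon',\lambda'):=\min\Bigl\{\alpha_0\varepsilon'+\sum_{j=1}^{r-1}\alpha_j\max\{\lambda',\ r(\alpha_j\lambda'-J_j)\}\Bigr\}. \tag{5}$$
The minimum is over $\alpha_0,\dots,\alpha_{r-1}\ge0$ with sum 1, and $J_1,\dots,J_{r-1}\ge0$ with sum at most $(r-1)\lambda/2$. The function $\varepsilon^*$ is continuous and at most $\varepsilon'$.

**Theorem 3** *Fix $r\ge2$, $\varepsilon>0$, $\lambda\ge0$ and $0<\lambda'\le\varepsilon'$.*

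*(a) If $\varepsilon<\varepsilon^*(\lambda,\varepsilon',\lambda')$, the relaxed $r$-HP is solvable deterministically for all classes, with $O(1)$ MD calls and $O(m)$ further operations.*

*(b) If $\varepsilon>\varepsilon^*(\lambda,\varepsilon',\lambda')$ and $\varepsilon'<1/(r+1)$, solving it for all classes with probability $1/2$ takes $2^{\Omega(m)}$ calls, in the sense of Theorem 2(a). For some class with polynomial-time MD, solving it in randomized polynomial time implies NP = RP.*

**Proof.** We first determine when a pool with a fractional solution contains a real one. We write $\mathbb E$ for averages over the sample, $1_h$ for the indicator of the errors of $h$, and $x_+$ for $\max\{x,0\}$.

*Claim 1. Let a pool have a fractional target with disagreements at most $\varepsilon$ and joint disagreements at most $\lambda$. If the pool contains no $(\varepsilon',\lambda')$-solution, then $\varepsilon\ge\varepsilon^*(\lambda,\varepsilon',\lambda')$.*

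Average the $r$ convex combinations which give the marginals. This yields a distribution $\nu$ on the pool such that $p:=\sum_h\nu(h)1_h$ satisfies $\mathbb Ep\le\varepsilon$. At each example, the number $n$ of erring components of the fractional target has mean $rp$. From $\binom n2\ge(n-1)_+$ we get
$$\mathbb E\,(p-1/r)_+\le(r-1)\lambda/2. \tag{6}$$

Let $V$ be the set of pool members of disagreement at most $\varepsilon'$, and put $\alpha_0:=1-\nu(V)$. Join two members of $V$ if their joint disagreement is at most $\lambda'$. This graph has no loop and no $r$-clique.

We apply the degree argument of Erdős [6]. Take a vertex whose neighborhood has maximal weight, let $V_1$ be the set of its non-neighbors, and repeat inside its neighborhood. After $r-1$ steps nothing remains. This partitions $V$ into possibly empty sets $V_1,\dots,V_{r-1}$. By maximality, the non-neighbors of each $h\in V_j$ have weight at least $\alpha_j:=\nu(V_j)$.

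Choose weights $\nu'\le\nu$ of total $\alpha_j$ on these non-neighbors. Then
$$\alpha_j\lambda'\le\sum_g\nu'(g)\,\mathrm{dis}(h,g)\le\mathbb E\,[1_h\min\{p,\alpha_j\}].$$
With $p_j:=\sum_{h\in V_j}\nu(h)1_h$ this gives $\alpha_j^2\lambda'\le\mathbb E[p_j\min\{p,\alpha_j\}]$. We use the two bounds
$$\min\{p,\alpha_j\}\le\alpha_j,\qquad\min\{p,\alpha_j\}\le\frac1r+\alpha_j\frac{(p-1/r)_+}{p},$$
where $0/0:=0$. Putting $J_j:=\mathbb E[p_j(p-1/r)_+/p]$, we obtain
$$\mathbb Ep_j\ge\alpha_j\max\{\lambda',\ r(\alpha_j\lambda'-J_j)\}.$$
By (6) the $J_j$ are admissible in (5). The members outside $V$ contribute at least $\alpha_0\varepsilon'$ to $\mathbb Ep$. Summing proves the claim.

*Claim 2. Let $\varepsilon'<1/(r+1)$. Up to an arbitrarily small error in the four bounds, there is a pool with the following properties. It has a fractional target with disagreements at most $\varepsilon^*$ and joint disagreements at most $\lambda$. Each of its $r$-tuples has a disagreement of at least $\varepsilon'$ or a joint disagreement of at least $\lambda'$. For $\lambda=0$ the joint disagreements of the target are exactly 0.*

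Take a minimizer of (5). As a function of $\alpha_j$, the $j$-th summand has slope $\lambda'$ below $1/r$ and slope at least $\lambda'$ above. Also $\varepsilon'\ge\lambda'$. By moving weight we may therefore assume $\alpha_j\ge1/r$ for all $j\ge1$. Then $\alpha_j\le2/r$ and $\alpha_0\le1/r$. After lowering $J_j$ if necessary, $J_j=(\alpha_j-1/r)\rho_j$ with $0\le\rho_j\le\lambda'$. The $j$-th summand then equals
$$\alpha_j\rho_j+r\alpha_j^2(\lambda'-\rho_j).$$

Let all labels be 0. The pool has one hypothesis of weight $\alpha_0$, which errs on a region of measure $\varepsilon'$. For each $j\ge1$ it has a cluster of $R$ hypotheses, each of weight $\alpha_j/R$. All members of the cluster err on a *core* of measure $\rho_j$. A *fringe* of measure $r^2\alpha_j^2(\lambda'-\rho_j)$ is divided equally among the sets of $\lfloor R/(r\alpha_j)\rfloor$ members, and on each part exactly that set errs. There are no other errors. The regions can be taken disjoint, since their total measure is at most $\varepsilon'+r\varepsilon^*<1$.

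Two members of one cluster have joint disagreement at least $\lambda'-o(1)$ as $R\to\infty$. An $r$-tuple either uses the first hypothesis or uses one cluster twice. This proves the assertion on tuples.

The weighted mean $p$ of the pool equals $\alpha_j$ on core $j$ and is at most $1/r$ elsewhere. Thus $\mathbb Ep\le\varepsilon^*$ and $\mathbb E(p-1/r)_+=\sum_jJ_j$. At each point let the target have $\lfloor rp\rfloor$ or $\lceil rp\rceil$ ones, with mean $rp$, in uniformly random positions. All its marginals equal $p$. Since $rp\le2$, a given pair errs with probability $2(p-1/r)_+/(r-1)$, which is at most $\lambda$ on average. Approximating the non-zero measures by rationals gives a finite sample.

*Conclusion.* Take $k=l=r$. Let $s$ be the maximum of the numbers $\mathrm{dis}(c_i)-\varepsilon$ and $\mathrm{dis}(c_i,c_j)-\lambda$, $i\ne j$. Define $t$ in the same way for $h$ and $(\varepsilon',\lambda')$. Both are Lipschitz functions of the pattern. Let $\mathrm{cl}(x)$ be $x$ clipped to $[0,1]$, and let $\gamma>0$ be small.

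For (a), take $\Phi:=\mathrm{cl}(1-s/\gamma)\,\mathrm{cl}(1+t/\gamma)$. By continuity, $\varepsilon+\gamma<\varepsilon^*(\lambda+\gamma,\varepsilon'-\gamma,\lambda'-\gamma)$. By Claim 1, a pool with a fractional target satisfying $s<\gamma$ contains a tuple with $t\le-\gamma$. Hence $v(\Phi)=0$. Apply Theorem 1 with $\delta=1/2$. Under the promise, one of the computed tuples has $t<0$, and we test them all.

For (b) with $\lambda>0$, take $\Phi:=\mathrm{cl}(-s/\gamma)\,\mathrm{cl}(t/\gamma)$. Apply Claim 2 to $(\lambda-2\gamma,\varepsilon'+2\gamma,\lambda'+2\gamma)$. It gives a fractional target with $s\le-\gamma$ over a pool in which all tuples have $t\ge\gamma$. Hence $v(\Phi)=1$. An algorithm for the relaxed problem has cost at most $1/2$, so Theorem 2 applies.

For $\lambda=0$, omit the joint disagreements from $s$ and use Claim 2 with first parameter 0. By the Remark in Section 4, the planted tuples still satisfy the promise. *Q.E.D.*

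**Remark.** For $r=3$ and $\lambda=0$, convexity allows $\alpha_1=\alpha_2\in[1/3,1/2]$ in (5), and we get
$$\varepsilon^*(0,\varepsilon',\lambda')=\begin{cases}(2\lambda'+\varepsilon')/3,&\text{if }\varepsilon'\le2\lambda',\\ \varepsilon'-\varepsilon'^2/(6\lambda'),&\text{if }2\lambda'\le\varepsilon'\le3\lambda',\\ 3\lambda'/2,&\text{if }\varepsilon'\ge3\lambda'.\end{cases}$$
This yields the example in the Introduction. Moreover $\varepsilon^*(\lambda,\varepsilon,\lambda)\le(2\lambda+\varepsilon)/3$, so the unrelaxed 3-HP is hard in the sense of (b) for all $0<\lambda<\varepsilon<1/4$. The three planted hypotheses are distinct, so this also holds under the convention of [7].

## 6 Arbitrary Prediction Rules

We now drop the requirement that the output consist of members of $\mathcal H$. To avoid questions of measurability, let $X$ be countable. A learner draws independent examples from a distribution $P$ on $X\times Y$. It outputs a rule $f$ which assigns to each $x$ a distribution on a finite set $O$ of predictions. Evaluating $f$ may involve further calls; we count the calls for training and for one evaluation.

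Let $\pi(c,f)$ be the distribution of $(y,c(x),o)$, where $(x,y)\sim P$ and $o\sim f(x)$. A *prediction problem* is a $\Lambda$-Lipschitz function $\Psi$ from such distributions to $[0,1]$. The learner has cost at most $v$ for $\mathcal H$ if $\mathbb E\,\Psi(\pi(c,f))\le v$ for all $P$ and all $c\in\mathcal H^k$.

A *table* is a finite set $\Gamma$ of cells together with a distribution $\mu$ on $\Gamma\times Y$. An *uninformative target* $\theta$ assigns to each $(a,y)$ a distribution $\theta_{a,y}$ on $\{0,1\}^k$ whose marginals depend only on $a$. Thus, given the cell, each single bit is independent of the label. For a rule $f$ on $\Gamma$, let $\pi(\theta,f)$ be the distribution of $(y,b,o)$, where $(a,y)\sim\mu$ and then, independently, $b\sim\theta_{a,y}$ and $o\sim f(a)$. Put
$$v^\circ(\Psi):=\sup\ \min_f\ \mathbb E_\theta\,\Psi(\pi(\theta,f)),$$
with the supremum over all tables and all priors of uninformative targets.

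**Theorem 4** *For every prediction problem and every $\delta$ the following hold.*

*(a) Cost $v^\circ(\Psi)+\delta$ is attained for all classes of VC dimension at most $d$, $d\ge1$, with $O(d)$ examples and a number of MD calls polynomial in $1/\delta$. The calls only serve to compute a partition of $X$, by a procedure which depends on $\Psi$ only through its accuracy parameter.*

*(b) Let a learner access the class only by MD calls, and let it have cost at most $v^\circ(\Psi)-\delta$ for all classes of at most $M$ hypotheses. If its sample size is bounded by some function of $M$, it makes $\Omega(M)$ calls. In particular, VC dimension $d$ requires $\Omega(2^d)$ calls.*

*(c) If $k=1$, there is a finite universe on which no learner has cost at most $v^\circ(\Psi)-\delta$ for the class of all Boolean functions, even if it knows $P$.*

**Proof.** *Part (a).* We compute a multicalibrated partition of the sample, as in [9,11]. Fix a small $\gamma>0$ and start with a single cell. Let $q(x)$ be the empirical distribution of the label in the cell of $x$. For a cell $a$, a label $y$ and a hypothesis $g$ put
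$$\Delta(a,y,g):=\frac1m\sum_{i:\,x_i\in a}\bigl(\mathbf 1[y_i=y]-q_y(x_i)\bigr)\,g(x_i).$$
Two calls find a hypothesis $g_{a,y}$ which maximizes $|\Delta(a,y,g)|$. Stop if $\sum_{a,y}|\Delta(a,y,g_{a,y})|\le\gamma$.

Otherwise some label $y$ contributes more than $\gamma/|Y|$ to this sum. Split each cell $a$ by $g_{a,y}$. The new label distributions $q'$ satisfy $\mathbb E|q'_y-q_y|>\gamma/|Y|$. So $\mathbb E\|q\|_2^2$ grows by $\mathbb E\|q'-q\|_2^2>\gamma^2/|Y|^2$. Next merge the cells whose vectors $q'$ lie in the same box of a grid with box diameter at most $\gamma/(2|Y|)$. This loses at most a quarter of the guaranteed gain. As $\mathbb E\|q\|_2^2\le1$, we stop after $O(\gamma^{-2})$ rounds of $O(\gamma^{-|Y|})$ calls each.

The empirical distribution $\mu$ of cell and label is a table. Let $c\in\mathcal H^k$, and let $\theta_{a,y}$ be the empirical distribution of $c(x)$ given $(a,y)$. We have
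$$\Delta(a,y,c_j)=\mu(a,y)\bigl(\Pr[c_j=1\mid a,y]-\Pr[c_j=1\mid a]\bigr).$$
So repairing $\theta$ to an uninformative target changes every pattern by at most $2k\gamma$.

Replace the uninformative targets and the rules on this table by finite $\gamma$-nets, and solve the resulting matrix game. By the minimax theorem and the definition of $v^\circ$, we get a random rule whose cost is at most $v^\circ+O(\gamma)$ against every uninformative target. The same bound then holds on the sample against every $c\in\mathcal H^k$.

Finally, the cell of $x$ is a function of a bounded number of hypotheses. The events which prescribe the label, $c(x)$ and the cell therefore form a class of VC dimension $O(d)$. By uniform convergence [16], $O(d)$ examples bring all empirical patterns within $\gamma$ of the true ones, with probability $1-\gamma$. Choose $\gamma$ proportional to $\delta$.

*Part (b).* Fix a table and a prior with support $\mathcal T$ whose value is at least $v^\circ-\delta/2$. Let $X:=\Gamma\times[N]$. Independently for each $x=(a,t)$, draw a label $y(x)\sim\mu(\cdot\mid a)$, and then $c^\theta(x)\sim\theta_{a,y(x)}$ for all $\theta\in\mathcal T$. Under $P$ the cell $a$ follows $\mu$, the index $t$ is uniform, and the label is $y(a,t)$.

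Let $M':=\lfloor M/(k|\mathcal T|)\rfloor\ge2$. For each pair $(\theta,j)$ draw $M'-1$ *decoys*, which are independent random functions with the distribution of $c_j^\theta$. The class consists of all decoys and all $c_j^\theta$. Its solver breaks ties by independent random priorities, fixed in advance.

Suppose the learner makes at most $Q$ calls, and fix a test point $x$ and a pair $(\theta,j)$. Since $\theta$ is uninformative, the single function $c_j^\theta$ is independent of the labels. Run the learner on the class which consists of all decoys and this one function. In that run $c_j^\theta$ is exchangeable with its $M'-1$ decoys, so it is returned with probability at most $Q/M'$. If it is not returned, the run is the same as on the decoys alone, and $c_j^\theta$ loses at each call.

Let $f^0$ be the rule obtained on the decoys alone, and $f$ the rule obtained on the whole class. A union bound over $(\theta,j)$ gives $\Pr[f(x)\ne f^0(x)]\le k|\mathcal T|Q/M'$.

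Condition on the sample, the decoys, the priorities and the learner's coins. Then $f^0$ is fixed. Let $\bar f(a)$ be the average of $f^0(a,t)$ over $t$. At the points outside the sample, the pairs $(y(x),c^\theta(x))$ are still independent and have their original distributions. Each point has probability at most $1/N$. By Chebyshev's inequality, the expectation of $\|\pi(c^\theta,f^0)-\pi(\theta,\bar f)\|_1$ tends to 0 as $N\to\infty$, uniformly in the conditioning. Averaging over the prior and the construction gives
$$v^\circ-\delta\ \ge\ v^\circ-\delta/2-o(1)-2\Lambda k|\mathcal T|Q/M' .$$
Hence $Q=\Omega(M)$. A class of at most $2^d$ hypotheses has VC dimension at most $d$.

*Part (c).* Use the same table, prior and universe. Now let $P$ draw $(a,y)\sim\mu$ and an independent uniform $t$. For $k=1$ the distribution $\theta_{a,y}$ does not depend on $y$. Draw the bits $c^\theta(a,t)$ independently from it. The learner's rule $f$ is independent of these bits. As above, $\pi(c^\theta,f)$ is within $O(N^{-1/2})$ of $\pi(\theta,\bar f)$ in expectation. For large $N$ the average cost therefore exceeds $v^\circ-\delta$. *Q.E.D.*

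**Remark.** For a single target, parts (a) and (c) form a transfer principle. Any cost attainable on all finite universes, with $P$ known and the target unrestricted, is attainable up to $\delta$ for every VC class with few calls. As an illustration, the square rule of [4] predicts 1 with probability $q_1^2/(q_0^2+q_1^2)$, where $q_y=P(y\mid x)$. From $q_0q_1\le(q_0^2+q_1^2)/2$ we get
$$\Pr[c(x)=y\ne o]\le\tfrac12\Pr[c(x)\ne y]$$
for every Boolean function $c$. The transfer then recovers Blanc's error bound [3] for malicious examples from a fixed distribution, with a worse dependence on $\delta$.

For $k\ge2$ there is a real gap. If $y=c_1(x)\oplus c_2(x)$, exhaustive search learns to predict $y$. But this relation is realized by an uninformative target on a single cell with uniform labels, where every rule errs with probability $1/2$.

## 7 Discussion

Fischer and Klasner showed that a hypothesis of minimum disagreement need not belong to any solution of the 3-HP. Theorem 3 identifies what can take its place. On the easy side of the boundary, the answers to constantly many reweighted MD problems contain an entire solution of the relaxed problem. On the hard side, subexponentially many answers do not suffice. Fast exact algorithms must therefore use more structure than an MD solver provides, as their algorithm for intervals does.

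Our results concern the worst case over classes, with a fixed number of targets and a fixed additive accuracy. They make no claim at the threshold itself, and the hard classes are artificial. Two questions remain open. The first is whether the number of calls in Theorem 1 can be made polynomial in $1/\delta$, as it is in Theorem 4. The second is whether some natural class with an easy MD problem already exhibits the boundary (5).
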